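\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Size of Sparsifiers for Bipartite Components in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
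\maketitle

\begin{abstract}
Macgregor and Sun find almost bipartite components in a hypergraph $H$ with a non-linear signless Laplacian $\mathbf{J}_H$. We ask how many reweighted edges of $H$ are needed to preserve the energy of $\mathbf{J}_H$, or the numerators of all bipartiteness ratios, within a factor of $1\pm\eps$. For $3$-uniform hypergraphs on $n$ vertices with weights in a polynomial range, and for $1/n\le\eps<1$, we prove that the worst-case answer is $n^2/\eps$ up to polylogarithmic factors. Both exponents differ from those in the bound $n/\eps^2$ for graphs. For every fixed rank $r\ge3$, we construct unweighted hypergraphs that need $\Omega(\min\{n^r,\,n^{r-1}\eps^{-2/(r-1)}\})$ edges, and we show that $\Ot(n^{r-1}/\eps^2)$ edges suffice for weights in a polynomial range. The upper bounds are existence results.
\end{abstract}

\section{Introduction}
Sparsification is a standard first step in fast spectral algorithms. Every graph has a reweighted subgraph with $O(n/\eps^2)$ edges whose Laplacian energy is within $1\pm\eps$ of the original, and the same holds for the signless Laplacian~\cite{BSS12}. Nearly linear size also suffices for the non-linear hypergraph Laplacian $\mathbf{L}_H$ of~\cite{CLTZ18}, whatever the rank~\cite{KKTY21b,JLS23,Lee23}.

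Macgregor and Sun~\cite{MS21} introduced a signless counterpart $\mathbf{J}_H$ of $\mathbf{L}_H$, with energy
\[
Q_H(f)=\sum_{e\in E}w(e)\Big(\max_{u\in e}f(u)+\min_{v\in e}f(v)\Big)^2 .
\]
They proved a Cheeger-type inequality between this energy and the hypergraph bipartiteness ratio, extending Trevisan's inequality for graphs~\cite{Tre12}. Each step of their diffusion algorithm reads every edge, and they close by calling for faster algorithms. In this work we study how far sparsification can reduce the number of edges.

\subsection{Our contribution}
Fix the rank $r\ge3$. The notation $\Ot$ hides powers of $\log n$, and the formal statements are in Theorem~\ref{thm:main}.

Our first result is a lower bound. We construct unweighted $r$-uniform hypergraphs whose sparsifiers need
\[
\Omega\big(\min\{n^r,\ n^{r-1}\eps^{-2/(r-1)}\}\big)
\]
edges. Any encoding that answers all energy queries needs this many bits. The construction packs many small dense blocks into one hypergraph, in such a way that each block can be queried while all other edges contribute nothing.

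Secondly, we show that the exponent of $n$ is optimal for every rank: for weights in a polynomial range, $\Ot(n^{r-1}/\eps^2)$ edges suffice. The energy $Q_H$ is not convex, so results on sums of squared seminorms do not apply to it. We use instead a linear space of dimension at most $n^{r-1}$ that records which edges a partial $2$-colouring violates.

Thirdly, we show that for $r=3$ the lower bound is also tight in $\eps$: under the same assumption on the weights, $\Ot(n^2/\eps)$ edges suffice. This is the main technical part of the paper. The guarantee holds for all real vectors at once, although the dependence on the accuracy is only $1/\eps$.

For $r\ge4$ we do not determine the dependence on $\eps$. We also do not give a polynomial-time construction of the sparsifiers.

\subsection{Related work}
Spectral sparsification for $\mathbf{L}_H$ was introduced in~\cite{SY19} and improved in~\cite{KKTY21a,KKTY21b,JLS23,Lee23,LZ26}. Lower bounds of order $n/\eps^2$ for sketching graphs are proved in~\cite{ACK16}. A dependence of $1/\eps$ is known for graphs under the weaker requirement that each fixed query is answered correctly with high probability~\cite{ACK16,CGP18}.

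The closest earlier work is on constraint satisfaction problems. On vectors in $\{-1,1\}^V$, the energy $Q_H$ counts monochromatic edges. For this special case, the lower bound $\Omega(n^{r-1})$ is an instance of the AND-restriction argument of Khanna, Putterman and Sudan~\cite{KPS25a}. The upper bound $\Ot(n^{r-1}/\eps^2)$ for this case follows, for unweighted inputs, from the theorem of Brakensiek and Guruswami~\cite{BG25} and the linear algebra argument of Lov\'asz~\cite{Lov76}; see also~\cite{JP19}. Real-valued energies defined by thresholding are sparsified in~\cite{KPS25b} for affine constraints. We know of no earlier non-trivial upper bound for $Q_H$ on real vectors, and of no earlier lower bound above order $n^{r-1}$.

Our proofs use several known techniques. Expander decomposition was used for sparsification in~\cite{ST11,KKTY21a}, partial colouring in~\cite{RR20}, counting of codewords in~\cite{KPS24}, and exact preservation of degrees in~\cite{CGP18}. The passage from sets to real vectors is in the spirit of~\cite{BL06}. Lemma~\ref{lem:poly} extends the polynomial method of~\cite{Lov76,JP19} to partial colourings.

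\subsection{Organisation}
Section~\ref{sec:prelim} fixes notation and collects standard tools, and Section~\ref{sec:baseline} discusses two simple bounds. Section~\ref{sec:main} states the main theorem and proves the lower bound. Section~\ref{sec:upper} proves the upper bounds, apart from one estimate for rank three, which is proved in Section~\ref{sec:three}.

\section{Preliminaries}\label{sec:prelim}
Implied constants may depend on $r$. We write $\one_A$ for the indicator vector of a set $A$, and $\|\cdot\|$ for the Euclidean norm.

\paragraph{Hypergraphs.}
Let $H=(V,E,w)$ be an $r$-uniform hypergraph on $n$ vertices, without repeated edges. For $f\in\R^V$ let $\Delta_f(e)=\max_{u\in e}f(u)+\min_{v\in e}f(v)$. A \emph{labelling} is a vector $x\in\{-1,0,1\}^V$. Define
\[
Q_H(f)=\sum_{e}w(e)\Delta_f(e)^2,\qquad U_H(x)=\sum_e w(e)|\Delta_x(e)|.
\]
If $L$ and $R$ are the sets on which $x$ equals $1$ and $-1$, the bipartiteness ratio of~\cite{MS21} is $\beta_H(L,R)=U_H(x)/\vol(L\cup R)$, where $\vol$ is the sum of the weighted degrees. We view $|\Delta_x|$ as a vector in $\R^E$, and multiply such vectors entrywise.

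A \emph{face} is an $(r-1)$-subset of an edge, and its \emph{star} is the set of edges containing it. In an $r$-partite hypergraph with parts $V_1,\dots,V_r$, we write $e_i$ for the vertex of $e$ in $V_i$.

\paragraph{Sparsifiers.}
A reweighted sub-hypergraph $H'$ of $H$ is an \emph{$\eps$-spectral sparsifier} if $|Q_{H'}(f)-Q_H(f)|\le\eps Q_H(f)$ for all $f\in\R^V$. It is an \emph{$\eps$-bipartiteness sparsifier} if $|U_{H'}(x)-U_H(x)|\le\eps U_H(x)$ for all labellings $x$. It is an \emph{$\eps$-sparsifier} if it is both. The degree of $v$ equals $Q_H(\one_{\{v\}})$. So, for $\eps\le1/2$, an $\eps$-sparsifier preserves every Rayleigh quotient of $\mathbf{J}_H$ and every bipartiteness ratio within $1\pm O(\eps)$.

\paragraph{Patterns.}
A \emph{pattern} is an element of $\{-1,0,1\}^r$. It is \emph{mixed} if it contains both $1$ and $-1$, \emph{zero} if all its entries are $0$, and \emph{violated} otherwise. A violated pattern is \emph{positive} or \emph{negative} according to the sign of its non-zero entries. We apply the same words to an edge $e$ with pattern $x|_e$. Thus $e$ is violated exactly when $\Delta_x(e)\ne0$.

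Let $F(x)$ be the set of violated edges, $N^-(x)$ the number of edges that are not mixed, and $N^+(x)$ the number that are not zero. Put
\[
N(x)=\min\{N^-(x),N^+(x)\}\ \ge\ |F(x)|.
\]
We write $x'\preceq x$ if $x'$ is obtained from $x$ by changing some labels to $0$.

\paragraph{Tools.}
A centred Gaussian vector is \emph{admissible} for a subspace $\cS$ if it takes values in $\cS$ and its covariance matrix is at most the identity. The constant $\delta$ of the next lemma is fixed throughout.

\begin{lemma}[Rothvoss~\cite{Rot17}]\label{lem:partial}
There are constants $\delta,\delta'\in(0,1)$ such that the following holds for all large $m$. Let $\cS\subseteq\R^m$ be a subspace of codimension at most $\delta m$. Then every closed symmetric convex subset of $\cS$ with standard Gaussian measure at least $1/2$ in $\cS$ contains a point of $[-1,1]^m$ with at least $\delta'm$ coordinates in $\{-1,1\}$.
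\end{lemma}

\begin{lemma}\label{lem:dudley}
Let $g$ be admissible for a subspace of $\R^m$, where $m\le n^r$. Let $\cT\subset\R^m$ be a finite set of vectors of norm $O(A)$. Suppose that for every $R\in(0,A]$, the set $\cT$ can be covered by $\exp(O(A^2R^{-2}\log n))$ sets of diameter $O(R)$. Then $\E\max_{h\in\cT}|\inner gh|=\Ot(A)$.
\end{lemma}
\begin{proof}
Apply Dudley's chaining bound~\cite{Dud67} to the dyadic scales from $A$ down to $A/\sqrt m$. Each scale contributes $O(A\sqrt{\log n})$. The remainder is $O(A/\sqrt m)\cdot\E\|g\|=O(A)$.
\end{proof}

An unweighted hypergraph is a \emph{$\phi$-expander} if every vertex set $S$ cuts at least $\phi\min\{\vol(S),\vol(\overline S)\}$ edges.

\begin{lemma}\label{lem:decomp}
Let $K,\phi>0$. From a $k$-uniform hypergraph with $m$ edges and $n_0$ non-isolated vertices, one can delete at most $Kn_0+\phi km\log_2(km)$ edges so that every component containing an edge is a $\phi$-expander of minimum degree at least $K$.
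\end{lemma}
\begin{proof}
Repeat the following two operations while possible. If a vertex has degree in $(0,K)$, delete its edges. This removes at most $Kn_0$ edges overall. If a set $S$ has at most half the volume of its component and cuts fewer than $\phi\,\vol(S)$ edges, delete those edges, and charge $\phi$ to each vertex--edge incidence in $S$. The volume of the component of a charged incidence at least halves. So each of the $km$ incidences is charged at most $\log_2(km)$ times.
\end{proof}

The last tool is the perceptron argument of Novikoff~\cite{Nov62}, used as a covering bound.

\begin{lemma}\label{lem:perceptron}
Let $\cD$ be a finite set of vectors of squared norm at most $\kappa$, and let $\theta>0$. The ball $\{y:\|y\|^2\le s\}$ can be partitioned into at most $(2|\cD|+1)^{\kappa s/\theta^2}$ classes such that $|\inner{y-y'}{d}|<2\theta$ whenever $y,y'$ are in the same class and $d\in\cD$.
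\end{lemma}
\begin{proof}
Start with $z=0$. While some $d\in\cD\cup(-\cD)$ has $\inner{y-z}{d}\ge\theta$, add $(\theta/\kappa)d$ to $z$. Each step lowers $\|y-z\|^2$ by at least $\theta^2/\kappa$, so there are at most $\kappa s/\theta^2$ steps. Classify $y$ by the sequence of steps.
\end{proof}

\section{Baseline Bounds}\label{sec:baseline}
Two simple observations show where the difficulty lies.
\begin{enumerate}
\item Let $H$ consist of all $\binom{n-1}{r-1}$ edges through one vertex. Label the vertices of an edge $e$ by $1$ and all other vertices by $-1$. Then $e$ is the only violated edge, so no edge can be dropped for any $\eps<1$. The usual analysis of importance sampling loses a further factor of $n$ in a union bound over labellings, and so gives nothing below $n^r$.
\item Let $r=3$ and $\sigma\in\{-1,1\}^V$. The indicator that $\{u,v,z\}$ is monochromatic equals
\begin{equation}\label{eq:mono}
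\tfrac14\big(1+\sigma(u)\sigma(v)+\sigma(u)\sigma(z)+\sigma(v)\sigma(z)\big).
\end{equation}
Hence $U_H(\sigma)$ depends only on the clique reduction of $H$. By Carath\'eodory's theorem, $\binom n2$ reweighted edges preserve all these values exactly.
\end{enumerate}
Neither observation involves $\eps$. In rank three, any dependence on $\eps$ for $U_H$ must come from components $L\cup R$ that leave out some vertices.

\section{The main result and the hard hypergraphs}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
Fix $r\ge3$, and let $n\ge2r$ and $\eps\in(0,1)$.
\begin{enumerate}
\item There is an unweighted $r$-uniform hypergraph on at most $n$ vertices such that each of its $\eps$-spectral sparsifiers, and each of its $\eps$-bipartiteness sparsifiers, has
\[
\Omega\big(\min\{n^r,\ n^{r-1}\eps^{-2/(r-1)}\}\big)
\]
edges. The same bound holds for the worst-case number of bits in any encoding of unweighted $r$-uniform hypergraphs on $n$ vertices from which all values of $Q_H$, or all values of $U_H$, can be recovered within $1\pm\eps$.
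\item Every $r$-uniform hypergraph on $n$ vertices with weights in $[1,W]$ has an $\eps$-sparsifier with $\Ot(n^{r-1}\eps^{-2}\log(2W))$ edges.
\item For $r=3$, the bound in the second statement improves to $\Ot(n^2\eps^{-1}\log(2W))$.
\end{enumerate}
\end{theorem}

\subsection{The construction}
Let $k,K\ge1$ be integers. Take disjoint sets $C_{i,a}$ of $K$ vertices each, for $i<r$ and $1\le a\le k$, and for $i=r$ and $-(r-1)k\le a\le-1$. Every tuple $(a_1,\dots,a_r)$ of such indices with $a_1+\dots+a_r=0$ defines a \emph{block}, which is the set of edges $C_{1,a_1}\times\dots\times C_{r,a_r}$. Let $H_{k,K}$ be the union of the blocks. It has at most $2rkK$ vertices and consists of $k^{r-1}$ disjoint blocks of $K^r$ edges.

\begin{lemma}\label{lem:isolate}
Every labelling of the vertices of one block extends to a labelling of $H_{k,K}$ in which all edges outside that block are mixed.
\end{lemma}
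\begin{proof}
Let the block be $(a_1,\dots,a_r)$. For $b\ne a_i$, give the vertices of $C_{i,b}$ the label $\sign(b-a_i)$. For any other block $(b_1,\dots,b_r)$, the numbers $b_i-a_i$ sum to zero and are not all zero. So one of them is positive and another is negative.
\end{proof}

The next lemma shows that a block cannot be changed much without being noticed. Its first step is the classical mixed-norm inequality of Littlewood and Bohnenblust--Hille~\cite{BH31}. Put $c_r=6^{1-r}/4$.

\begin{lemma}\label{lem:block}
Let $p\in\{1,2\}$. Let $\xi$ assign real numbers to the edges of a block, with $|\xi_e|\ge1$ for at least a quarter of them. Then some labelling $x$ of the block satisfies
\[
\Big|\sum_e\xi_e|\Delta_x(e)|^p\Big|\ge c_rK^{(r+1)/2}.
\]
\end{lemma}
\begin{proof}
Give independent uniform signs $\sigma(v)$ to the vertices in the last $r-1$ parts. For $u$ in the first part, let $Z_u=\sum_{e\ni u}\xi_e\prod_{i\ge2}\sigma(e_i)$, and let $t_u\le K^{r-1}$ count the edges $e\ni u$ with $|\xi_e|\ge1$. Bonami's lemma~\cite{OD14} gives $\E Z_u^4\le9^{r-1}(\E Z_u^2)^2$. By H\"older's inequality,
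\[
\E|Z_u|\ge3^{1-r}(\E Z_u^2)^{1/2}\ge3^{1-r}\sqrt{t_u}\ge3^{1-r}t_uK^{-(r-1)/2}.
\]
Sum over $u$ and choose $\sigma(u)$ to agree with the sign of $Z_u$. This gives signs with
\[
\sum_e\xi_e\prod_{i}\sigma(e_i)\ge 3^{1-r}K^{(r+1)/2}/4 .
\]

Let $\lambda(1)=1$. Let $\lambda(-1)=-1$ if $r$ is even, and $\lambda(-1)=0$ if $r$ is odd. For $z\in\{-1,1\}^r$ put $\psi(z)=|\max_i\lambda(z_i)+\min_i\lambda(z_i)|^p$. The Fourier coefficient $\widehat\psi=\E_z[\psi(z)\prod_iz_i]$ equals $2^{p+1-r}$ for even $r$ and $2^{p-r}$ for odd $r$.

For $\tau\in\{-1,1\}^r$, let $x_\tau$ give each vertex $v$ of the $i$th part the label $\lambda(\tau_i\sigma(v))$. For uniform $\tau$,
\[
\E_\tau\Big[\prod_i\tau_i\sum_e\xi_e|\Delta_{x_\tau}(e)|^p\Big]=\widehat\psi\sum_e\xi_e\prod_i\sigma(e_i).
\]
Since $\widehat\psi\ge2^{1-r}$, some $x_\tau$ is as required.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of the first statement of Theorem~\ref{thm:main}]
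Let $K$ be the largest positive integer with $K\le n/(2r)$ and $8\eps K^r<c_rK^{(r+1)/2}$, or $K=1$ if there is none. Let $k=\lfloor n/(2rK)\rfloor$. Then $K=\Omega(\min\{n,\eps^{-2/(r-1)}\})$, and $H_{k,K}$ has $k^{r-1}K^r=\Omega(n^{r-1}K)$ edges.

Suppose that $K=1$. By Lemma~\ref{lem:isolate}, each edge is the only violated edge of some labelling. So a sparsifier keeps every edge, and all sub-hypergraphs need distinct encodings.

Suppose that $K\ge2$. Every labelling given by Lemma~\ref{lem:isolate} has $Q$-value and $U$-value at most $4K^r$. If a sparsifier dropped a quarter of the edges of a block, Lemma~\ref{lem:block} applied to the difference of the weights would give such a labelling with error more than $8\eps K^r$. Hence it keeps at least three quarters of the edges.

For encodings, the Gilbert--Varshamov bound gives $2^{\Omega(K^r)}$ subsets of a block, any two of which differ in at least $K^r/4$ edges. Choose one such subset in each block. Any two of the resulting $2^{\Omega(k^{r-1}K^r)}$ hypergraphs have a labelling on which both values are at most $4K^r$ and differ by more than $8\eps K^r$. So they need distinct encodings.
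\end{proof}

\section{Construction of the sparsifiers}\label{sec:upper}
We remove edges in rounds, perturbing the weights along a carefully chosen subspace. The error of one round is controlled by the following proposition.

\begin{proposition}\label{prop:discrete}
Let $H$ be an unweighted $r$-partite hypergraph with $m$ edges, in which every face lies in at least $K\ge30/\delta$ edges. There is a subspace $\cS\subseteq\R^E$ of codimension at most $\delta m$ with the following property. If $g$ is admissible for $\cS$, then with probability at least $1/2$, all labellings $x'\preceq x$ satisfy
\begin{equation}\label{eq:discrete}
\big|\inner{g}{|\Delta_x||\Delta_{x'}|}\big|\le\eta\sqrt{N(x)N(x')}
\qquad\text{and}\qquad
\big|\inner{g}{|\Delta_x|}\big|\le\eta N(x).
\end{equation}
Here one can take
\begin{enumerate}
\item[(a)] $\eta=\Ot(K^{-1/2})$ for every $r\ge3$;
\item[(b)] $\eta=\Ot(K^{-1})$ for $r=3$.
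\end{enumerate}
\end{proposition}

We first prove part (a), and then deduce the upper bounds of Theorem~\ref{thm:main} from the proposition. Part (b) is proved in Section~\ref{sec:three}.

\subsection{A linear space that records the violated edges}
Let $H$ be as in Proposition~\ref{prop:discrete}. Let $\cB\subseteq\R^E$ be the span of the indicators of the stars of faces, and let $\Pi$ be the orthogonal projection onto $\cB$. There are at most $rm/K$ faces, so $\tr\Pi\le rm/K$.

Call a function $P$ on patterns \emph{reducible} if it is a sum of functions that each ignore some coordinate. In that case the vector $(P(x|_e))_{e\in E}$ lies in $\cB$ for every labelling $x$.

\begin{lemma}\label{lem:poly}
For every violated pattern $\pi$ and every $i\in[r]$ there is a reducible function $P_{\pi,i}$ with values in $\{-1,0,1\}$, such that the following hold for every pattern $\pi'$:
\begin{enumerate}
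\item if $\pi'$ is not violated, then $P_{\pi,i}(\pi')=0$;
\item if $\pi'_i=\pi_i$, then $P_{\pi,i}(\pi')$ equals $1$ for $\pi'=\pi$ and $0$ otherwise;
\item the values $P_{\pi,i}(\pi')$, over all $\pi$ and $i$, determine $|\max\pi'+\min\pi'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_j$ and $z_j$ be the indicators that coordinate $j$ equals $1$ and $0$. For non-empty $I\subseteq[r]$ define
\[
R_I=\Big(\prod_{j\in I}p_j-\prod_{j\in I}(p_j-1)\Big)\prod_{j\notin I}z_j .
\]
The monomial $\prod_{j\in I}p_j$ cancels, so $R_I$ is reducible. It vanishes on mixed patterns. On a positive pattern with support $S$ it equals $1$ if $S=I$, and $0$ otherwise. On a negative or zero pattern with support $S$ it equals $-(-1)^{|I|}$ if $S\subseteq I$, and $0$ otherwise.

Let $\pi$ be positive with support $I$. If $I\ne\{i\}$, let $J=I\triangle\{i\}$. If $I=\{i\}$, let $J$ be a two-element set avoiding $i$, which exists because $r\ge3$. Put $P_{\pi,i}=R_I+R_J$. For negative $\pi$ put $P_{\pi,i}(\pi')=P_{-\pi,i}(-\pi')$. The sizes of $I$ and $J$ have opposite parity, which gives the range of values and the first claim.

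For the second claim we may assume that $\pi$ is positive. If $i\in I$, then $\pi'$ is positive or mixed, and its support is not $J$ because $i\notin J$. If $i\notin I$, then $J=I\cup\{i\}$ and the support $S$ of $\pi'$ avoids $i$. So $S\ne J$, and $S\subseteq I$ exactly when $S\subseteq J$. The claim follows in both cases.

By the first two claims, $\pi'$ is violated exactly when some value is non-zero. For $\pi=(1,\dots,1)$, the values $P_{\pi,1}(\pi'),\dots,P_{\pi,r}(\pi')$ are all non-zero exactly when $\pi'=\pm\pi$. This proves the third claim.
\end{proof}

Write $y^{x}_{\pi,i}=(P_{\pi,i}(x|_e))_{e\in E}$. This vector lies in $\cB$ and has squared norm at most $|F(x)|$.

\begin{proof}[Proof of Proposition~\ref{prop:discrete}(a)]
Call $e$ active if $\Pi_{ee}\le r/(\delta K)$, and let $\cS$ consist of the vectors supported on active edges. Its codimension is at most $\delta m$.

Apply Lemma~\ref{lem:perceptron} with $\theta=1/2$ and $\cD=\{\Pi\one_{\{e\}}:e\text{ active}\}$. Two integer vectors of $\cB$ in the same class agree on all active edges. We use this for each of the $O(1)$ vectors $y^x_{\pi,i}$. By the third claim of Lemma~\ref{lem:poly}, the labellings with $|F(x)|\le s$ give at most $\exp(O(s\log n/K))$ distinct restrictions of $|\Delta_x|$ to the active edges.

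Now consider the restrictions of $|\Delta_x||\Delta_{x'}|$ with $|F(x)|\le s$ and $|F(x')|\le s'$. This family contains $0$ and has at most $\exp(O(\max\{s,s'\}\log n/K))$ members, each of squared norm $O(\min\{s,s'\})$. So the expected maximum of $|\inner g\cdot|$ over the family is $O(\sqrt{ss'\log n/K})$. The same argument gives $O(s\sqrt{\log n/K})$ for the vectors $|\Delta_x|$. Markov's inequality and a union bound over the $O(\log^2n)$ dyadic pairs $(s,s')$ prove~\eqref{eq:discrete}, since $|F(x)|\le N(x)$.
\end{proof}

\subsection{From labellings to real vectors}
For $f\in\R^V$ and $t>0$, let $x_t(v)=\sign f(v)$ if $|f(v)|>t$, and $x_t(v)=0$ otherwise. This rounding is odd and monotone. Hence $\Delta_{x_t}(e)$ is zero or has the sign of $\Delta_f(e)$, and
\begin{equation}\label{eq:layer}
|\Delta_f(e)|=\int_0^\infty|\Delta_{x_t}(e)|\,\mathrm{d}t .
\end{equation}
The \emph{face hypergraph} of $H$ has the faces as vertices. For each $e\in E$ it has one edge, which consists of the $r$ faces of $e$.

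\begin{lemma}\label{lem:threshold}
Let $H$ be unweighted, and suppose that its face hypergraph is a $\phi$-expander, where $\phi\le1$. Then every labelling $x$ and every $f\in\R^V$ satisfy
\[
N(x)\le\frac2\phi|F(x)|\qquad\text{and}\qquad\int_0^\infty\sqrt{N(x_t)}\,\mathrm{d}t=O\Big(\frac{\log n}{\phi}\Big)\sqrt{Q_H(f)}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of faces on which $x$ vanishes. A zero edge has all its faces in $S$, and a mixed edge has none. So every edge cut by $S$ is violated. By expansion, the smaller of the numbers of zero edges and mixed edges is at most $|F(x)|/\phi$. This gives the first inequality.

Each edge $e$ has thresholds $0\le a_e\le b_e$ such that it is mixed under $x_t$ for $t<a_e$, violated for $a_e\le t<b_e$, and zero for $t\ge b_e$. By~\eqref{eq:layer}, $b_e-a_e\le|\Delta_f(e)|$. The function $N^-(x_t)$ is non-decreasing in $t$, and $N^+(x_t)$ is non-increasing. So there is $c\ge0$ such that $N(x_t)=N^-(x_t)$ for $t<c$ and $N(x_t)=N^+(x_t)$ for $t>c$. Let
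\[
\Phi=\int_0^\infty|t-c|\,N(x_t)\,\mathrm{d}t=\frac12\sum_e\big((c-a_e)_+^2+(b_e-c)_+^2\big).
\]
By the first inequality and Cauchy--Schwarz,
\[
\Phi\le\frac2\phi\sum_e(b_e-a_e)\max\{(c-a_e)_+,(b_e-c)_+\}\le\frac2\phi\sqrt{Q_H(f)}\sqrt{2\Phi}.
\]
Thus $\Phi\le8Q_H(f)/\phi^2$. Since $N(x_t)$ does not decrease as $t$ approaches $c$ from either side, we have $N(x_t)\le2\Phi/(t-c)^2$. Also $N(x_t)$ is an integer between $0$ and $n^r$, so it vanishes for $|t-c|>\sqrt{2\Phi}$. Integrating $\min\{n^{r/2},\sqrt{2\Phi}/|t-c|\}$ over the remaining range gives $O(\sqrt\Phi\log n)$.
\end{proof}

\subsection{Removing the edges}
\begin{proof}[Proof of the second and third statements of Theorem~\ref{thm:main}]
Let $\alpha=1$ if $r=3$, and $\alpha=1/2$ otherwise. We sparsify each dyadic weight class of $H$ separately. So we may assume that the weights lie in $[1,2]$, and must reach $\Ot(n^{r-1}\eps^{-1/\alpha})$ edges. We may also assume $\eps\ge1/n$, as otherwise $H$ itself is small enough.

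Each round begins by discarding all edges of current weight less than $\eps/4$. An edge is discarded at most once, so the total loss from this is at most $(\eps/4)Q_H$, and likewise for $U_H$. The error bound below keeps all degrees within twice their initial values. Hence the current weights $w$ always lie in $O(\log n)$ dyadic classes.

Suppose that $M$ edges remain. Take the largest class, with weights in $[\omega,2\omega)$. A random partition of the vertices shows that it contains an $r$-partite hypergraph with $\Omega(M/\log n)$ edges. Apply Lemma~\ref{lem:decomp} to the face hypergraph of this hypergraph, with
\[
\phi=\Theta(1/\log n),\qquad K=\Theta\big(M/(n^{r-1}\log n)\big)
\]
chosen so that at least half of its edges survive. The edges outside the resulting components keep their weights in this round.

Let $H_0$ be the unweighted hypergraph corresponding to one component, and let $\cS$ be given by Proposition~\ref{prop:discrete}. Suppose that $g$ satisfies~\eqref{eq:discrete}. By~\eqref{eq:layer} and Lemma~\ref{lem:threshold}, all $f$ and $x$ satisfy
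\begin{equation}\label{eq:round}
\begin{aligned}
\Big|\sum_eg_e\Delta_f(e)^2\Big|&\le\eta\Big(\int_0^\infty\sqrt{N(x_t)}\,\mathrm{d}t\Big)^2\le\Ot(K^{-\alpha})\,Q_{H_0}(f),\\
\Big|\sum_eg_e|\Delta_x(e)|\Big|&\le\eta N(x)\le\Ot(K^{-\alpha})\,U_{H_0}(x).
\end{aligned}
\end{equation}

For a vector $\xi$ on the edges of $H_0$, let $g(\xi)_e=w(e)\xi_e/(2\omega)$. Put $\cS'=\{\xi:g(\xi)\in\cS\}$. If $\xi$ is a standard Gaussian vector in $\cS'$, then $g(\xi)$ is admissible for $\cS$. So the vectors $\xi\in\cS'$ for which $g(\xi)$ satisfies~\eqref{eq:discrete} form a closed symmetric convex set of measure at least $1/2$. By Lemma~\ref{lem:partial}, and after changing the sign if necessary, this set contains a vector $\xi$ with entries in $[-1,1]$, at least a $\delta'/2$ fraction of which equal $-1$. Replace $w(e)$ by $w(e)(1+\xi_e)$.

Doing this in every component removes $\Omega(M/\log n)$ edges. By~\eqref{eq:round}, it changes every value of $Q$ and $U$ by a factor of $1\pm\Ot((n^{r-1}/M)^{\alpha})$. There are $O(\log^2n)$ rounds. We stop as soon as $M\le n^{r-1}\eps^{-1/\alpha}(\log n)^{C}$, for a large constant $C$. Then in every round $K$ is large enough for Proposition~\ref{prop:discrete} and Lemma~\ref{lem:partial}, and the relative errors sum to at most $\eps/4$. Together with the discarded edges, the total relative error is at most $\eps$.
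\end{proof}

\section{Analysis in rank three}\label{sec:three}
In this section we prove Proposition~\ref{prop:discrete}(b). Throughout, $r=3$ and $H$ is as in the proposition, so it has at most $3m/K$ faces.

In part (a), a set of $s$ violated edges was described with about $s/K$ bits. We now need to describe what matters about it with about $s/K^2$ bits. The extra factor comes from testing the vectors $y^x_{\pi,i}$ against averages over many edges through one vertex, in place of single edges.

\subsection{The subspace}
The \emph{link} of a vertex $v$ is the bipartite graph with edges $\{e\setminus\{v\}:v\in e\in E\}$. We identify its edges with the corresponding edges of $H$. Altogether the links have $3m$ edges and at most $6m/K$ non-isolated vertices.

Apply Lemma~\ref{lem:decomp} to every link, with minimum degree $K_1=\delta K/30$ and with $\phi=\Theta(1/\log n)$ small enough that at most $2\delta m/5$ link edges are deleted in total. The remaining components of the link of $v$ that contain an edge are the \emph{cells centred at $v$}. We \emph{freeze} every edge of $H$ that was deleted from one of its three links.

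\begin{lemma}\label{lem:matching}
One can freeze at most $\delta m/5$ further edges so that the following holds. If $M$ is a set of $\nu\ge1$ unfrozen edges, no two of which share a face, then
\[
\|\Pi\one_M/\nu\|^2=O\Big(\frac1{K\nu}+\frac1{K^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $T$ be the matrix whose columns are the indicators of the stars of faces, scaled to unit length. Two distinct faces lie in at most one common edge. So $T^{\intercal}T-\mathbf I$ has $6m$ non-zero entries, each at most $1/K$, and its squared Frobenius norm is at most $6m/K^2$. Hence at most $24m/K^2$ eigenvalues of $T^\intercal T$ are less than $1/2$.

Let $\Pi_0$ be the projection onto the span of the eigenvectors of $TT^\intercal$ with eigenvalues in $(0,1/2)$. Then $\tr\Pi_0\le24m/K^2$, and every vector $d$ satisfies
\[
\|\Pi d\|^2\le2\|T^\intercal d\|^2+\|\Pi_0d\|^2 .
\]
Freeze the edges with $(\Pi_0)_{ee}>120/(\delta K^2)$. For $d=\one_M/\nu$ we have $\|T^\intercal d\|^2\le3/(K\nu)$, and $\|\Pi_0d\|=O(1/K)$ by the triangle inequality.
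\end{proof}

Call the unfrozen edges \emph{active}. Each active edge $e$ lies in exactly one cell $G_i(e)$ centred at $e_i$, for $i=1,2,3$. For a cell $G$, let $E_G$ be its set of active edges. Degrees and volumes in $G$ still count all its edges. Let $W_G\subseteq\R^{E_G}$ be spanned by
\begin{itemize}
\item the indicator of the active edges of $G$ at $u$, for each vertex $u$ of $G$;
\item the eigenvectors with eigenvalue greater than $45/(\delta K)$ of the principal submatrix of $\Pi$ indexed by $E_G$.
\end{itemize}
There are at most $6m/K\le\delta m/5$ vectors of the first kind in total. The traces of the submatrices sum to at most $3\tr\Pi\le9m/K$, so the second kind contributes at most $\delta m/5$ dimensions.

Let $\cS$ consist of the vectors that are supported on active edges and orthogonal to every $W_G$. Its codimension is at most $\delta m$. The active edges containing a face $\{u,v\}$ are the active edges at $u$ in a single cell centred at $v$. Therefore $\cS$ is orthogonal to $\cB$. By construction we also have
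\begin{equation}\label{eq:celltest}
\|\Pi d\|^2=O(1/K)\qquad\text{for every unit vector }d\in\R^{E_G}\text{ orthogonal to }W_G .
\end{equation}

\subsection{The error on a box}
Let $x$ be a labelling. We call $X\subseteq V$ a \emph{mask of cost $s'$} for $x$ if, for each cell $G$ centred in $X$, one can call one side of $G$ its \emph{plus side} and the other its \emph{minus side}, and choose a set $D_G$ of vertices of $G$, such that
\begin{itemize}
\item $D_G$ contains every vertex of $G$ that lies in $X$;
\item outside $D_G$, the labelling $x$ equals $1$ on the plus side and $-1$ on the minus side;
\item $\sum_G\vol_G(D_G)\le s'$.
\end{itemize}
The last condition implies $\sum_G|D_G|\le s'/K_1$.

\begin{lemma}\label{lem:box}
Let $g$ be admissible for $\cS$. With probability at least $1/2$, the following holds for every labelling $x$, every mask $X$ of cost $s'$ for $x$, every violated pattern $\pi$ and every non-empty $I\subseteq\{1,2,3\}$. The box
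\[
B=\{e:\ x|_e=\pi\text{ and }e_i\in X\text{ for all }i\in I\}
\]
satisfies $|\inner g{\one_B}|\le\Ot(1/K)\sqrt{|F(x)|\,s'}$.
\end{lemma}

\begin{proof}
Since $g$ vanishes on frozen edges, we remove them from $B$. Let $s\ge|F(x)|$ and put $A=\sqrt{ss'}/K$. Define an orthogonal projection $\Lambda$ on the vectors supported on active edges, by specifying its kernel:
\begin{itemize}
\item if $I=\{i\}$, the kernel is the sum of the spaces $W_G$ over the cells centred in $V_i$;
\item if $I=\{i,j\}$, it is spanned by the active parts of the stars of the faces in $V_i\times V_j$;
\item if $|I|=3$, it is zero.
\end{itemize}
Put $h=\Lambda\one_B$, so that $\inner g{\one_B}=\inner gh$. For every cell $G$ centred in a part $V_i$ with $i\in I$, the projection $\Lambda$ commutes with restriction to $E_G$. Call such a cell \emph{relevant} if its centre lies in $X$ and has label $\pi_i$. The restriction $h_G$ of $h$ to $E_G$ vanishes if $G$ is not relevant.

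\medskip\noindent\emph{Step 1: a local estimate.}
Let $G$ be relevant, and let $F_G$ be the set of all its violated edges. We claim that
\begin{equation}\label{eq:local}
\|h_G\|^2\le2|F_G||D_G|/K_1 .
\end{equation}
If $|D_G|>K_1/2$, this follows from $\|h_G\|^2\le|B\cap E_G|\le|F_G|$. So let $|D_G|\le K_1/2$, and assume by symmetry that $\pi$ is positive.

The definition of $B$ imposes a separate condition on each coordinate. Let $Y$ and $Y'$ be the sets of vertices on the minus side and the plus side of $G$ that satisfy their conditions. Then $B\cap E_G$ is the set of active edges between $Y$ and $Y'$. Each vertex of $Y$ has at least $K_1/2$ neighbours outside $D_G$, and these have label $1$. The centre and the vertices of $Y$ have non-negative labels, so the corresponding edges are violated. Thus $|Y|\le2|F_G|/K_1$.

If $Y'\subseteq D_G$, then $|B\cap E_G|\le|Y||D_G|$, and \eqref{eq:local} follows. Otherwise $Y'$ contains a vertex outside $X$ with label $1$. Then the coordinate $j$ of the plus side has $j\notin I$ and $\pi_j=1$, so $Y'$ contains the whole plus side outside $D_G$. As $j\notin I$, the indicator of the active edges of $G$ at $Y$ lies in the kernel of $\Lambda$. It differs from $\one_{B\cap E_G}$ in at most $|Y||D_G|$ entries. This proves~\eqref{eq:local}.

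\medskip\noindent\emph{Step 2: splitting into pieces.}
For each $i\in I$, \eqref{eq:local} and Cauchy--Schwarz give $\sum_G\|h_G\|=O(A)$, where the sum is over the relevant cells centred in $V_i$. Order these cells by decreasing $\|h_G\|$. For each power of two $k$, group together the cells in positions $k,\dots,2k-1$. Each of them has $\|h_G\|=O(A/k)$, so the restriction of $h$ to the edges of the group has squared norm $O(A^2/k)$.

When $|I|=1$, split each group further, so that $\ell\le|D_G|<2\ell$ throughout a group for some power of two $\ell$. Cells with $D_G=\emptyset$ can be dropped by~\eqref{eq:local}.

Choose one group $\cG_i$ for each $i\in I$. Let $E'$ be the set of active edges with $G_i(e)\in\cG_i$ for all $i\in I$. The restriction of $h$ to $E'$ equals $\Lambda\one_{B\cap E'}$, and we call it a \emph{piece}. The vector $h$ is a sum of $O(\log^3n)$ pieces. If $k$ is the largest parameter of the chosen groups, then the piece has squared norm $O(A^2/k)$, and $|\cG_i|\le k$ for all $i\in I$.

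\medskip\noindent\emph{Step 3: covering the pieces.}
Fix $\pi,I,s,s',k$, and also $\ell$ if $|I|=1$. Let $\cT$ be the set of all pieces with these parameters, over all labellings and masks. For each member of $\cT$, fix one labelling and one mask, with its sets $D_G$, that produce it. We verify the hypothesis of Lemma~\ref{lem:dudley}.

If $R^2\ge A^2/k$, then $\cT$ has diameter $O(R)$. Otherwise, first classify the members by their groups $\cG_i$ and by the plus sides of the cells in these groups. This gives $n^{O(k)}=\exp(O(A^2R^{-2}\log n))$ classes. Fix one class, which also fixes $E'$. It remains to split this class into $\exp(O(A^2R^{-2}\log n))$ sets of diameter $O(R)$. Up to symmetry there are three cases.

\medskip\noindent\emph{Case $|I|=3$.} Here $B\cap E'=E'$, so the class has a single member.

\medskip\noindent\emph{Case $I=\{1\}$.} For $G\in\cG_1$, the vector $\one_{B\cap E_G}$ is determined by $D_G$ and the labels on $D_G$. So it takes $n^{O(\ell)}$ values within the class. For each $G\in\cG_1$ and each two such values $b,b'$ with $\Lambda(b-b')\ne0$, let $d$ be the unit vector in the direction of $\Lambda(b-b')$, and put $\Pi d$ into $\cD$. Then $|\cD|\le n^{O(\ell)}$, and its members have squared norm $O(1/K)$ by~\eqref{eq:celltest}.

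By Lemma~\ref{lem:poly}, the vector $y=y^x_{\pi,1}\in\cB$ agrees with $\one_B$ on $E_G$ for every $G\in\cG_1$. Hence $\inner y{\Pi d}=\inner{\one_{B\cap E_G}}d$ for the vectors $d$ belonging to $G$. Apply Lemma~\ref{lem:perceptron} to the vectors $y$, with $\theta=R/\sqrt{|\cG_1|}$. For two members in the same subclass, with values $b$ and $b'$ on $G$, either $\Lambda(b-b')=0$ or the corresponding $d$ gives
\[
\|\Lambda(b-b')\|=\inner{b-b'}d<2\theta .
\]
So each subclass has diameter at most $2R$. Since $\ell|\cG_1|\le s'/K_1$, the logarithm of the number of subclasses is
\[
O\Big(\ell\log n\cdot\frac{s|\cG_1|}{KR^2}\Big)=O(A^2R^{-2}\log n).
\]

\medskip\noindent\emph{Case $I=\{1,2\}$.} For $u\in V_3$, let $E'_u$ be the set of edges of $E'$ containing $u$. Every member of the class has the form
\[
\Lambda\sum_{u\in V_3:\ x(u)=\pi_3}\one_{E'_u}.
\]
View $E'_u$ as a bipartite graph on $V_1\cup V_2$, with $n_u$ non-isolated vertices and matching number $\nu_u$. By K\"onig's theorem, $|E'_u|\le\nu_un_u$.

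Consider two members, with labellings $x,\tilde x$ and sets $D_G,\widetilde D_G$. Let $Z=\{u\in V_3:x(u)\ne\tilde x(u)\}$. The plus sides agree, so every vertex of $Z$ in a cell $G\in\cG_1\cup\cG_2$ belongs to $D_G\cup\widetilde D_G$. Each non-isolated vertex of $E'_u$ is the centre of such a cell containing $u$. Therefore
\begin{equation}\label{eq:differ}
\sum_{u\in Z}|E'_u|\le2s'\qquad\text{and}\qquad\sum_{u\in Z}n_u\le2s'/K_1 .
\end{equation}
If $R^2\ge s'$, the first bound shows that the class has diameter $O(R)$.

Otherwise put $\nu=KR^2/s'<K$. For each $u$ with $\nu_u>\nu$, take a maximum matching $M_u$ in $E'_u$, and put $\Pi\one_{M_u}/\nu_u$ into $\cD$. No two edges of $M_u$ share a face. By Lemma~\ref{lem:matching}, the members of $\cD$ have squared norm $O(1/(K\nu))$. By Lemma~\ref{lem:poly}, the inner product of $y^x_{\pi,1}$ with $\Pi\one_{M_u}/\nu_u$ is $1$ if $x(u)=\pi_3$, and $0$ otherwise.

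Apply Lemma~\ref{lem:perceptron} with $\theta=1/2$. The logarithm of the number of subclasses is $O(s\log n/(K\nu))=O(A^2R^{-2}\log n)$. Two members of one subclass agree on whether $x(u)=\pi_3$ whenever $\nu_u>\nu$. By the second bound in~\eqref{eq:differ}, their squared distance is at most
\[
\sum_{u\in Z:\ \nu_u\le\nu}|E'_u|\le2\nu s'/K_1=O(R^2).
\]

\medskip\noindent\emph{Step 4: conclusion.}
Lemma~\ref{lem:dudley} now gives $\E\max_{h'\in\cT}|\inner g{h'}|=\Ot(A)$. If $F(x)$ is empty or all the sets $D_G$ are empty, then $h=0$ by~\eqref{eq:local}. So it suffices to consider $s$ and $s'$ that are powers of two between $1$ and $12m$. There are then $\Ot(1)$ families $\cT$. By Markov's inequality and a union bound, with probability at least $1/2$ every piece $h'$ in every family satisfies $|\inner g{h'}|=\Ot(\sqrt{ss'}/K)$. Summing over the pieces of $h$ proves the lemma.
\end{proof}

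\subsection{Proof of Proposition~\ref{prop:discrete}(b)}
We first find the masks to which Lemma~\ref{lem:box} will be applied.

\begin{lemma}\label{lem:masks}
Let $x'\preceq x$. The support of $x'$ is a mask of cost $6N^+(x')$ for $x$. The zero set of $x'$ is a mask of cost $O(\log n)N^-(x')$ for $x$.
\end{lemma}
\begin{proof}
For the support, let $D_G$ be the whole vertex set of $G$. Every edge of these cells is non-zero under $x'$, and an edge contributes at most $6$ to the total volume.

Now let $G$ be a cell whose centre has label $0$ under $x'$. Let $q_G$ be the number of its edges that are not mixed under $x'$. Partition the vertices of $G$ into three sets. The set $S_0$ consists of the vertices with label $0$ under $x'$. The set $S_1$ consists of the vertices with label $1$ on the first side and those with label $-1$ on the second. The set $S_2$ consists of the rest.

An edge of $G$ is mixed exactly when both its ends lie in $S_1$ or both lie in $S_2$. Hence $\vol_G(S_0)\le2q_G$, and $S_1$ cuts at most $q_G$ edges. By expansion, one of $S_1,S_2$ has volume at most $q_G/\phi$. Let $D_G$ be its union with $S_0$. Outside $D_G$ we have $x=x'$, with label $1$ on one side and $-1$ on the other. Finally, $\sum_Gq_G\le3N^-(x')$.
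\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:discrete}(b)]
Assume that the conclusion of Lemma~\ref{lem:box} holds, and let $x'\preceq x$. Let $X$ be either the support or the zero set of $x'$. The product $|\Delta_x(e)||\Delta_{x'}(e)|$ vanishes unless $x|_e$ is violated. For each violated pattern $x|_e=\pi$, it is a function of the three bits $\one_X(e_i)$, and we expand it as a multilinear polynomial in these bits. This writes $|\Delta_x||\Delta_{x'}|$ as a \emph{constant term}, obtained by setting the bits to zero, plus a combination of $O(1)$ box indicators with coefficients $O(1)$.

Suppose first that $N(x')=N^+(x')$, and let $X$ be the support of $x'$. The constant term is zero. So Lemmas~\ref{lem:box} and~\ref{lem:masks} give the first inequality of~\eqref{eq:discrete}. Every violated pattern has a non-zero coordinate, so $|\Delta_x|$ is itself a combination of boxes whose mask is the support of $x$. This gives the second inequality for all $x$ with $N(x)=N^+(x)$.

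Next we show that every labelling $x$ satisfies
\begin{equation}\label{eq:diag}
\big|\inner g{|\Delta_x|^p}\big|\le\Ot(1/K)\,N^-(x)\qquad\text{for }p=1,2 .
\end{equation}
Let $X$ be the zero set of $x$. Choose $\sigma\in\{-1,1\}^V$ with $x\preceq\sigma$, so that $|F(\sigma)|\le N^-(x)$. Let $F_0$ be the set of edges of $F(x)$ that meet $X$. Then
\[
|\Delta_x(e)|^p=\one_{F_0}(e)+2^p\,\one_{F(\sigma)}(e)\prod_{i=1}^3\big(1-\one_X(e_i)\big).
\]
The set $F_0$ is a disjoint union of $O(1)$ boxes for $x$ with mask $X$. Expanding the product gives $O(1)$ boxes for $\sigma$ with mask $X$, and a multiple of $\one_{F(\sigma)}$. By~\eqref{eq:mono}, the vector $\one_{F(\sigma)}$ lies in $\cB$, so it is orthogonal to $g$. Lemmas~\ref{lem:box} and~\ref{lem:masks} bound the boxes, which proves~\eqref{eq:diag}. The case $p=1$ completes the proof of the second inequality of~\eqref{eq:discrete}.

Finally, suppose that $N(x')=N^-(x')$. Then
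\[
N^-(x)\le N^-(x')\le N^+(x')\le N^+(x),
\]
and so $N^-(x)=N(x)\le\sqrt{N(x)N(x')}$. Let $X$ be the zero set of $x'$. The constant term is $|\Delta_x|^2$, which is bounded by~\eqref{eq:diag}. The boxes are bounded by Lemmas~\ref{lem:box} and~\ref{lem:masks}. This gives the first inequality of~\eqref{eq:discrete} in the remaining case.
\end{proof}

\section{Concluding remarks}
For fixed accuracy and weights in a polynomial range, sparsification reduces an $r$-uniform input to about $n^{r-1}$ edges while preserving the energy of $\mathbf{J}_H$, and in the worst case no further. In rank three the optimal size is $\min\{n^3,n^2/\eps\}$ up to polylogarithmic factors. The lower bound concerns multiplicative approximation of all queries. It does not rule out smaller summaries with additive error, or summaries that preserve only the least eigenvalue.

We leave two questions open. The first is whether the lower bound $n^{r-1}\eps^{-2/(r-1)}$ is tight for $r\ge4$; at $r=2$ the same expression is the optimal size for graphs. The second is whether sparsifiers of the sizes obtained here can be found in polynomial time.

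\end{document}
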